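# THE EXTENDED FORMULATION FOR ONE AND TWO FACILITY NETWORK DESIGN HAS WORST CASE GAP 3/2 − Θ(1/√n)

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network design problems $OFOC$ and $TFOC$, $d$ units are shipped between two nodes of a directed graph whose capacity is sold in batches of size $C$. Sastry (1998) showed that the linear relaxation of an extended formulation is exact on five nodes, and found a six node instance with integrality gap $41/39.5$. We prove that the worst gap on $n$ nodes, over all $d$ and $C$, is $3/2-\Theta(1/\sqrt n)$. For fixed $d=kC+r$ with $k\ge1$ and $0<r<C$, it is $kC/d+1/(k+1)-\Theta(1/\sqrt n)$, with constants depending on $k$ and $r/C$. The lower bounds hold on planar acyclic graphs, and also for Sastry's quasi integral reformulation.

We then add every valid inequality obtained by shrinking the network to at most $q$ nodes, or more generally to a graph of degeneracy less than $q$. On suitable large nonplanar networks, the gap remains within $\epsilon$ of its limit for $q=n^{\Omega(\epsilon)}$. For $k=1$ and small $r/C$, a gap of $4/3-\epsilon$ remains for $q=\Omega(\epsilon^2n)$. No complexity assumption is used.

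**Key words and phrases:** network design, extended formulation, integrality gap, rounding, partition inequalities.

## 1 Introduction

We study the strength of a linear programming bound for two problems on a directed graph $G=(V,A)$. In both, $d$ units must travel from a node $s$ to a node $t$ reachable from it. In the one facility problem $OFOC$, an arc charges $w\ge0$ for each batch of $C$ units of capacity and $p\ge0$ for each unit of flow. In the two facility problem $TFOC$, flow is free, and an arc sells single units of capacity at price $w^1\ge0$ and batches at price $w^2\ge0$.

Magnanti and Mirchandani (1993) studied the polyhedra of $TFOC$. Chopra, Gilboa and Sastry (1998) proved that both problems are NP-hard, but polynomially solvable when $d/C$ is bounded. They noted that a simple heuristic is nearly optimal when $d/C$ is large, and they introduced extended formulations. According to Sastry (1998), the relaxations had integer optima in all their tests. Sastry proved exactness on at most five nodes, and gave a six node instance with optimum $41$ and relaxation value $39.5$. He remarked that the difference is small and that the costs in the instance are unrealistic. We know of no larger published gap for this formulation.

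Write $d=kC+r$ with $0<r\le C$, and let $\rho=r/C$. Each arc has three costs:

$$
\begin{array}{llll}
OFOC: & a=w+Cp, & b=w+rp, & c=w+(C-r)p,\\
TFOC: & a=\min\{w^2,Cw^1\}, & b=\min\{w^2,rw^1\}, & c=\min\{w^2,(C-r)w^1\}.
\end{array}
$$

In both cases $\rho a\le b\le a$ and $(1-\rho)a\le c\le a$. A *flow of value* $v$ is a vector on the arcs with net outflow $v$ at $s$, $-v$ at $t$, and zero elsewhere. Writing inner products by juxtaposition, Sastry's version $EF$ of the extended formulation is

$$\text{Min } ah+be+cg$$

$$\text{s.t.}\quad e-g\text{ is a flow of value }1,\qquad h+g\text{ is a flow of value }k, \tag{1}$$

$$e,g,h\ge0\text{ and integer.}$$

Its optimum $OPT$ equals the optimum of the design problem (Chopra, Gilboa and Sastry (1998); Sastry (1998), Section 3). Let $EP$ be the polyhedron obtained by dropping integrality, and let $LP$ be the minimum cost over $EP$. The *gap* of an instance with $LP>0$ is $OPT/LP$.

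Let $a^*$ and $b^*$ be the distances from $s$ to $t$ under $a$ and $b$. Using two shortest paths gives

$$OPT\le ka^*+b^*. \tag{2}$$

Since $h+e$ is a flow of value $k+1$, we have $LP\ge(k+1)b^*$. The relaxation is therefore exact if $k=0$ or $r=C$, and we assume from now on that $k\ge1$ and $r<C$.

To measure the effect of the cost structure, fix $\rho\le\mu<\nu\le1$. Call an instance *admissible* if

$$\mu a\le b\le\nu a\quad\text{on every arc.}$$

Every instance is admissible for $\mu=\rho$ and $\nu=1$, and we always have $c\ge(1-\mu)a$. Put

$$\delta=\nu-\mu,\qquad \Gamma=1+\frac{k\delta}{(k+1)(k+\mu)}\le1+\frac1{k+1}.$$

For $\mu=\rho$ and $\nu=1$ this gives $\Gamma=kC/d+1/(k+1)$. Unless stated otherwise, $C,r,k,\mu,\nu$ are fixed. Every result holds for $OFOC$ and for $TFOC$ separately.

In Section 2 we construct planar admissible instances on at most $n$ nodes with gap at least $\Gamma-2/\sqrt n$. In Section 3 we show that the gap is always at most $\Gamma-\Omega(1/\sqrt n)$. The weaker bound $\Gamma$ is an elementary consequence of (2), whereas the second order term needs a rounding argument. In Section 4 we show that the limit $\Gamma$ is unchanged when all inequalities from small or sparse shrunken networks are added.

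## 2 Networks with a Large Gap

An integer solution contains $k$ paths and one further path that may run backward along them. Chitnis et al. (2015) study a similar structure in a Steiner problem, from the point of view of running time. In our networks a fractional solution profits from a backward step at every level, while an integer solution gains almost nothing. The planar version is a cylindrical grid whose crossings are replaced by arcs, a device familiar from Garg, Vazirani and Yannakakis (1997).

We may prescribe any $a\ge0$ and $b\in[\rho a,a]$ on an arc. For $OFOC$ take $w=(b-\rho a)/(1-\rho)$ and $p=(a-w)/C$. For $TFOC$ take $w^2=a$ and $w^1=b/r$.

Let $T\ge k+1$ be an integer and put $L=T+1$. Let $Z$ be an abelian group of order $N$, with nonempty subsets $E$ and $H$. The network $G(T,E,H)$ has nodes $s$, $t$, and $u(m,\omega)$, $v(m,\omega)$ for $1\le m\le T$ and $\omega\in Z$. For every $\omega$ it has the following arcs.

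- *g-arcs:* $u(m,\omega)\to v(m,\omega)$ for all $m$.
- *e-arcs:* $u(m,\omega)\to v(m+1,\omega+\sigma)$ for $m<T$ and $\sigma\in E$, together with $s\to v(1,\omega)$ and $u(T,\omega)\to t$.
- *h-arcs:* $v(m,\omega)\to u(m+k,\omega+\sigma)$ for $m\le T-k$ and $\sigma\in H$, together with $s\to u(m,\omega)$ for $m\le k$, and $v(m,\omega)\to t$ for $m>T-k$.

An arc is *inner* if it meets neither $s$ nor $t$. The *level* $\ell$ is $0$ at $s$, $L$ at $t$, and $m$ at $u(m,\omega)$ and $v(m,\omega)$. Write $\ell_{ij}=\ell(j)-\ell(i)$. Set $a_{ij}=\ell_{ij}$ on every arc, with $b=\mu a$ on e-arcs and $b=\nu a$ on h-arcs. The g-arcs cost nothing. The network is acyclic and admissible.

For any point of $EP$, the vector $h+\mu e+(1-\mu)g$ is a flow of value $k+\mu$. Hence the cost of the point equals

$$(k+\mu)L+\sum_{(i,j)}\Big[(a_{ij}-\ell_{ij})h_{ij}+(b_{ij}-\mu\ell_{ij})e_{ij}+\big(c_{ij}-(1-\mu)\ell_{ij}\big)g_{ij}\Big]. \tag{3}$$

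All coefficients in this sum are nonnegative.

**Lemma 1** *In $G(T,E,H)$ we have $LP=(k+\mu)L$.*

**Proof**

On each arc use only the variable after which the arc is named. Give it the value $1/(N|E|)$ on inner e-arcs, $1/(N|H|)$ on inner h-arcs, and $1/N$ on all other arcs. Each $u$ node receives $1/N$ of $h$ and sends out $1/N$ of each of $e$ and $g$. The reverse holds at each $v$ node. Node $s$ sends out $k$ units of $h$ and one unit of $e$. Thus (1) holds, and the sum in (3) vanishes. □

We call this point the *uniform solution*.

Now consider an integer solution. As the network is acyclic, $h+g$ is the sum of $k$ directed $s$-$t$ paths $X_1,\dots,X_k$. As $e-g$ is a flow of value one, there is a simple $s$-$t$ path $P$, ignoring directions, with $e\ge1$ on its forward arcs and $g\ge1$ on its backward arcs. Every backward arc of $P$ lies on some $X_i$. Let $W$ be the total $a$-length of the h-arcs that $P$ traverses forward. By (3), the solution costs at least

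$$(k+\mu)L+\delta W. \tag{4}$$

**Lemma 2** *If $k=1$, $T=2$ and $E\cap H=\emptyset$, then $OPT=3(1+\mu)+\delta$.*

**Proof**

We have $a^*=3$, and a path of the form $s,v(1,\cdot),u(2,\cdot),t$ has $b$-length $3\mu+\delta$. So (2) gives the upper bound.

All h-arcs have length one, so it remains to exclude $W=0$. In that case $P$ begins $s,v(1,\omega),u(1,\omega)$ and ends $v(2,\omega'),u(2,\omega'),t$ for some $\omega,\omega'$. Both g-arcs are used backward, so they lie on $X_1$. This forces $\omega'-\omega\in H$.

From $u(1,\omega)$, the path $P$ must follow an e-arc to some $v(2,\omega'')$. It must leave that node backward along $X_1$, so $\omega''=\omega'$. Then $\omega'-\omega\in E$, a contradiction. □

**Example 1.**

Take $Z=\mathbb Z_2$, $E=\{0\}$ and $H=\{1\}$ in Lemma 2, which gives ten nodes. Let $C=10$ and $d=11$, as in Sastry's example, with $\mu=1/10$ and $\nu=1$. Multiply all costs by ten. In $OFOC$ the h-arcs then have $w=10$, $p=0$, and the e-arcs have $w=0$, $p=1$. We obtain $LP=33$ and $OPT=42$. □

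Longer networks need a stronger condition than disjointness.

**Definition 1** *The pair $(E,H)$ is* **$T$-balanced** *if the following holds. Whenever*

$$\pm\sigma_1\pm\dots\pm\sigma_i\pm\sigma'_1\pm\dots\pm\sigma'_j=0$$

*with $\sigma_1,\dots,\sigma_i\in H$, $\sigma'_1,\dots,\sigma'_j\in E$, $i\le2T-2$ and $i+j\le6T$, the first $i$ terms carry equally many plus and minus signs. Terms may repeat.*

**Lemma 3** *If $(E,H)$ is $T$-balanced, then*

$$OPT\ \ge\ (k+\mu)L+\frac{\delta k(T-k)}{k+1}\ \ge\ \Big(\Gamma-\frac1{T+1}\Big)(k+\mu)L .$$

**Proof**

The middle expression equals $\big(\Gamma-(\Gamma-1)\frac{k+1}{T+1}\big)(k+\mu)L$, which gives the second inequality. By (4), it suffices to show that $W\ge k(T-k)/(k+1)$.

Let $P$ traverse $n^+$ inner h-arcs forward and $n^-$ backward. If $n^+\ge T/2$, then $W\ge kT/2$ and we are done. Assume that $n^+<T/2$.

*Step 1: three potentials.* Let $G'$ be the union of $P,X_1,\dots,X_k$, with $s$ and $t$ deleted. Each inner h-arc climbs $k$ levels, so the paths $X_i$ together contain at most $T-1$ of them. Along a directed path, inner h-arcs alternate with other inner arcs. The $X_i$ therefore contain at most $T-1+k\le2T-2$ other inner arcs.

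On $P$, a forward inner e-arc is followed by a forward h-arc or by a backward inner e-arc or g-arc. So $P$ has at most $(n^++1)+(2T-2)$ forward inner e-arcs. It follows that $G'$ has at most $T-1+n^+\le2T-2$ h-arcs. Its e-arcs and h-arcs together number at most $5T-4+2n^+<6T$.

Around any cycle of $G'$, ignoring directions, the changes in the label $\omega$ sum to zero. By Definition 1, the cycle uses equally many h-arcs in each direction. Hence there is an integer function $\chi$ on the nodes of $G'$ that rises by one along h-arcs and is constant along other arcs.

Put $\beta(v(m,\omega))=m$ and $\beta(u(m,\omega))=m+1$, and let $\psi=\beta-(k+1)\chi$. Then $\psi$ is constant along the e-arcs and h-arcs of $G'$, and falls by one along its g-arcs. In particular, along each $X_i$ the function $\chi$ never falls and $\psi$ never rises.

*Step 2: on a subpath of $P$ in $G'$ with no backward h-arc, $\psi$ rises by at most $k$.* Suppose that it rises by at least $k+1$ from its initial value $\psi_0$. For $i=1,\dots,k+1$, the step on which $\psi$ first reaches $\psi_0+i$ traverses a g-arc $A_i$ backward. Two of these arcs, say $A_i$ and $A_j$ with $i<j$, lie on the same path $X_l$.

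Since $\psi$ never rises along $X_l$, the arc $A_j$ precedes $A_i$ on $X_l$. The arc after $A_j$ on $X_l$ is an inner h-arc. Thus $\chi$ is larger on $A_i$ than on $A_j$. But our subpath meets $A_i$ before $A_j$, and $\chi$ never falls on it. This is a contradiction.

*Step 3: summing along $P$.* The backward h-arcs cut the inner part of $P$ into $n^-+1$ such subpaths, and do not themselves change $\psi$. The total rise of $\beta=(k+1)\chi+\psi$ over the inner part is therefore at most

$$(k+1)(n^+-n^-)+k(n^-+1)\le(k+1)n^++k.$$

Let $W_s$ and $W_t$ be the contributions of the first and last arcs of $P$ to $W$. Inspection of the arcs at $s$ and $t$ shows that the inner part starts at $\beta=1+W_s$ and ends at $\beta=T+1-W_t$. Hence

$$T-k\le(k+1)n^++W_s+W_t\le\frac{k+1}{k}\,(kn^++W_s+W_t)=\frac{k+1}{k}\,W. \qquad\square$$

**Theorem 1** *For every $n\ge2$ there is a planar acyclic admissible instance with at most $n$ nodes and gap at least $\Gamma-2/\sqrt n$.*

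**Proof**

Let $T=\lfloor\sqrt n/2\rfloor$, so that $1/(T+1)<2/\sqrt n$. If $T\le k$, then $\Gamma-2/\sqrt n<1$ and a single arc suffices.

Otherwise take $Z=\mathbb Z_{2T-1}$, $E=\{0\}$ and $H=\{1\}$. There are $2T(2T-1)+2\le n$ nodes. In any relation of Definition 1, the signed number of terms from $H$ is divisible by $2T-1$ and has absolute value at most $2T-2$. So it is zero, and Lemmas 1 and 3 give the gap.

For planarity, draw the paths

$$s,\ v(1,\omega),\ u(1,\omega),\ v(2,\omega),\ \dots,\ u(T,\omega),\ t$$

as meridians of a sphere, in the cyclic order of $\omega$. They contain all e-arcs and g-arcs. Between meridians $\omega$ and $\omega+1$, draw first the arcs $s\to u(m,\omega+1)$, then the arcs $v(m,\omega)\to u(m+k,\omega+1)$, and then the arcs $v(m,\omega)\to t$, each in increasing order of $m$. In this order both endpoints move monotonically from $s$ to $t$, so no crossing is needed. □

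If $\rho<\mu<\nu<1$, every e-arc and h-arc of the $OFOC$ instance has both a positive fixed cost and a positive flow cost. The g-arcs can be given such costs too, with an arbitrarily small change in the gap. Large gaps therefore do not require arcs with only one kind of cost. For example, $k=1$, $\mu=1/4$ and $\nu=3/4$ give $\Gamma=6/5$.

Sastry's quasi integral polytope $EP(k)$ does no better. When $G$ has at least $2k+2$ nodes, it is defined by writing $h=\sum_{m=1}^kh^m$ and $g=\sum_{m=1}^kg^m$ with nonnegative parts. Each $h^m+g^m$ must be a flow of value one, and each of $e,h^m,g^m$ must have outflow at most one at every node.

**Corollary 1** *Theorem 1 remains true with $EP(k)$ in place of $EP$.*

**Proof**

The networks $G(T,E,H)$ have at least $2k+2$ nodes. In the uniform solution take $h^m=h/k$ and $g^m=g/k$. □

By weak duality, Theorem 1 also limits every bound obtained from a dual feasible solution, including that of Sastry's free tree algorithm.

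## 3 A Matching Upper Bound

We now show that no construction approaches $\Gamma$ at a faster rate. Consider an admissible instance with at most $n$ nodes and $LP>0$. By (2) we have $a^*>0$, and we scale the costs so that $a^*=1$. Then $b^*\le1$ and $LP\le k+1$.

Let $(e,g,h)$ be an optimal extreme point of $EP$, and put $x=h+g$ and $z=h+e$. These are flows of values $k$ and $k+1$. The support of $h$ contains no cycle, even ignoring directions, since otherwise $h$ could be perturbed both ways around it. So $h$ is positive on fewer than $n$ arcs.

Put $\theta=\delta/(k+1)\le1/2$. The next lemma describes instances whose gap is close to $\Gamma$.

**Lemma 4** *Suppose that $\epsilon>0$ and $\Gamma\cdot LP-OPT\le\theta\epsilon$. Then*

*(i) $OPT\ge k+b^*-\epsilon$,*

*(ii) $ax\le k+\epsilon$,*

*(iii) $bz\le(k+1)b^*+\epsilon$,*

*(iv) $\nu\,ax-bh\le\epsilon$,*

*(v) $b^*\le\nu-\theta+\epsilon$.*

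**Proof**

Define

$$D_0=k+b^*-OPT,\qquad D_1=LP-(k+\mu),\qquad D_2=LP-(k+1)b^*-(1-\nu)k.$$

By (2), $D_0\ge0$. Admissibility gives $LP\ge(1-\mu)ax+\mu\,az$. Since $ax\ge k$ and $az\ge k+1$,

$$D_1\ge\delta(ax-k)\ge0. \tag{5}$$

Using $c\ge(1-\mu)a$, we also have

$$LP\ge bz+(1-\nu)ax+(\nu a-b)h+\delta\,ag.$$

Now $\nu\,ax-bh=(\nu a-b)h+\nu\,ag$ is a sum of nonnegative terms, and $\delta,\nu\le1$. Therefore

$$D_2\ge\big(bz-(k+1)b^*\big)+\delta(\nu\,ax-bh), \tag{6}$$

where both terms on the right are nonnegative. Direct substitution gives

$$\Gamma\cdot LP-OPT=D_0+\frac{k(k+\nu)}{(k+1)(k+\mu)}D_1+\frac1{k+1}D_2 .$$

Each coefficient is at least $1/(k+1)$, so each $D_i$ is at most $\delta\epsilon$. This proves (i), and with (5) and (6) it proves (ii), (iii) and (iv). Finally, $D_2\ge0$ says that $(k+1)b^*\le(k+1)\nu-\delta+D_1$, which gives (v). □

We round by choosing one path $X$ of the flow $x$ and letting the remainder run backward along it. Arcs of $X$ with a large value of $h$ are controlled by the flow $z$. The other arcs contribute little, because $h$ has small support. Balancing the two cases produces $\sqrt n$.

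**Theorem 2** *Every admissible instance with at most $n$ nodes has gap at most*

$$\Gamma-\frac{\delta^3}{63\,(k+1)^{9/2}\sqrt n}.$$

**Proof**

Take any $\epsilon$ satisfying the hypothesis of Lemma 4, and put

$$M=2\sqrt{3(k+1)n},\qquad \tau=\frac{\theta}{2M},\qquad \kappa=\sqrt{\frac{k+1}{3n}} .$$

*Step 1: discarding long paths.* Decompose $z$ into cycles and simple $s$-$t$ paths, the paths having total weight $k+1$. *Retain* the paths of $b$-length at most $b^*+\tau$, and let $z'$ be their weighted sum. By (iii), the other paths have total weight at most $\epsilon/\tau$. Each retained path has $b$-length at least $b^*$, so

$$b(z-z')\le\epsilon+b^*\epsilon/\tau\le\epsilon+\epsilon/\tau .$$

Let $h'=\min\{h,z'\}$, arc by arc. Since $h\le z$, we have $h-h'\le z-z'$. With (iv), this gives

$$\nu\,ax-bh'\le2\epsilon+\epsilon/\tau. \tag{7}$$

On the support of $x$, put $\phi_{ij}=h'_{ij}/x_{ij}\in[0,1]$. Call an arc *thin* if $h'_{ij}<\kappa$. The sum of $h'$ over the thin arcs is at most $\kappa n$.

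*Step 2: choosing $X$.* Decompose $x$ in the same way, and choose one of its paths $X$ with probability proportional to its weight. Arc $(i,j)$ lies on $X$ with probability at most $x_{ij}/k$. Writing $a(X)$ for the $a$-length of $X$, consider the nonnegative random variables

$$a(X)-1,\qquad \sum_{(i,j)\in X}(\nu a_{ij}-\phi_{ij}b_{ij}),\qquad \sum_{(i,j)\in X\text{ thin}}\phi_{ij}.$$

By (ii) and Step 1, their expectations are at most $\epsilon$, $2\epsilon+\epsilon/\tau$ and $\kappa n$. Divide each variable by its bound and add. The sum has expectation at most three, so some path $X$ satisfies

$$a(X)\le1+3\epsilon,\qquad \sum_{X}\phi_{ij}b_{ij}\ge\nu-6\epsilon-\frac{3\epsilon}\tau,\qquad \sum_{X,\text{ thin}}\phi_{ij}\le3\kappa n. \tag{8}$$

The middle inequality also uses $a(X)\ge1$.

*Step 3: an integer solution.* Give the arcs of $G$ the lengths $b$, and add a reversed copy of each arc of $X$ with length zero. Let $\pi_i$ be the distance from $s$ to $i$ in this graph. Then $\pi_t\le b^*$, and $\pi$ never falls along $X$.

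Let $\hat x$ be $X$ plus $k-1$ copies of a shortest path for $a$. Take a simple shortest $s$-$t$ path in the enlarged graph. Set $\hat e=1$ on its original arcs, $\hat g=1$ on the arcs whose reversed copies it uses, and $\hat h=\hat x-\hat g$. This is an integer solution of $EF$. Since $c\le a$, it costs at most $k-1+a(X)+\pi_t$. By (i) and (8),

$$\pi_t\ge b^*-4\epsilon .$$

*Step 4: reduced costs.* On arcs reachable from $s$, put $\bar b_{ij}=b_{ij}+\pi_i-\pi_j\ge0$. Each retained path has $\bar b$-length at most $b^*+\tau-\pi_t\le\tau+4\epsilon$. Thus $\bar b_{ij}\le\tau+4\epsilon$ whenever $\phi_{ij}>0$, and $\bar bz'\le(k+1)(\tau+4\epsilon)$.

On an arc that is not thin we have $\phi_{ij}\le1\le z'_{ij}/\kappa$. Treating the two kinds of arcs separately,

$$\sum_X\phi_{ij}\bar b_{ij}\le\Big(\frac{k+1}\kappa+3\kappa n\Big)(\tau+4\epsilon)=M(\tau+4\epsilon)=\frac\theta2+4M\epsilon .$$

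Since $\pi$ never falls along $X$, we also have $\sum_X\phi_{ij}(\pi_j-\pi_i)\le\pi_t\le b^*$. Adding these two bounds, and using (8) and (v), we obtain

$$\nu-6\epsilon-\frac{3\epsilon}\tau\le\nu-\theta+\epsilon+\frac\theta2+4M\epsilon .$$

Since $7\le2M$ and $\theta\le1/2$, it follows that

$$\frac\theta2\le\Big(7+4M+\frac{6M}\theta\Big)\epsilon\le\frac{9M\epsilon}\theta .$$

So every $\epsilon$ satisfying the hypothesis of Lemma 4 is at least $\theta^2/(18M)$. Hence $\Gamma\cdot LP-OPT\ge\theta^3/(18M)$. Divide by $LP\le k+1$, and note that $36\sqrt3<63$. □

**Corollary 2** *For each of $OFOC$ and $TFOC$, the supremum of the gap over all $C$, all $d$ and all instances with at most $n$ nodes is $3/2-\Theta(1/\sqrt n)$.*

**Proof**

Take $\mu=\rho$ and $\nu=1$. For $k=r=1$ and $C=\lceil\sqrt n\rceil$ we have $\Gamma\ge3/2-\rho$, so Theorem 1 gives a gap of at least $3/2-3/\sqrt n$.

For the upper bound, if $k\ge2$ or $\rho\ge1/2$, then $\Gamma\le4/3$. Otherwise $k=1$, $\delta\ge1/2$ and $\Gamma\le3/2$, so Theorem 2 applies with an absolute constant. □

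## 4 Inequalities from Shrunken Networks

A standard way to strengthen a network design formulation is to partition the nodes, shrink each class to one node, and use valid inequalities for the smaller network. Agarwal (2006) obtains facets in this way, and Atamtürk and Günlük (2017) survey the method. Since $EF$ first fails on six nodes, one might hope to repair it with inequalities from networks of moderate size. We show that they do not improve its worst case.

For a partition $\Pi$ of $V$, let $G/\Pi$ be obtained by identifying the nodes of each class. All arcs are kept, including loops and parallel arcs. Let $\mathrm{Hull}(\Pi)$ be the convex hull of the nonnegative integer vectors $(e,g,h)$ that satisfy the equations (1) summed over each class. As in $EF$, the variables have no upper bounds. This hull contains every integer solution of $EF$.

**Definition 2** *A partition is* **$q$-sparse** *if its classes can be ordered so that each is adjacent to fewer than $q$ later classes. Let $LP_q$ be the minimum cost of a point of $EP$ that lies in $\mathrm{Hull}(\Pi)$ for every $q$-sparse $\Pi$.*

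Every partition with at most $q$ classes is $q$-sparse. So is every partition, with any number of classes, for which $G/\Pi$ has treewidth less than $q$, or is planar if $q\ge6$.

The bound $LP_q$ also accounts for inequalities in the original variables. For $OFOC$, take flow $Ch+re+(C-r)g$ and install $h+e+g$ batches. This linear map preserves cost, and sends each of the integer vectors above to a feasible design for $G/\Pi$. For $TFOC$, buy instead the facilities that attain the minima defining $a,b,c$. Thus the cut-set, flow-cut-set and partition inequalities of these shrunken networks are all implied.

Form $G^+$ from $G(T,E,H)$ by adding a *hub* $o$ of level zero. Join it to every $u$ node and every $v$ node by arcs in both directions, with $a=2L$ and $b=2\nu L$. The instance remains admissible, and (3) still holds.

On a hub arc $|\ell_{ij}|\le L$, so its three coefficients in (3) are at least $L$, $(2\nu-\mu)L$ and $(1-\mu)L$. Each of these is at least $\delta L$. An integer solution that uses a hub arc therefore costs at least $(k+\mu)L+\delta L$. Consequently, Lemmas 2 and 3 also hold in $G^+$.

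A set $S\subseteq Z$ has *bias at most* $\lambda$ if $|\sum_{\sigma\in S}\zeta(\sigma)|\le\lambda|S|$ for every nontrivial character $\zeta$ of $Z$. In the next two lemmas, assume that $E$ and $H$ have bias at most $\lambda$, and put $\eta=\lambda\sqrt q$.

A *layer* is the set of all $u$ nodes, or of all $v$ nodes, at one level. A *stage* consists of the inner e-arcs, or the inner h-arcs, from one layer $U$ to another layer $U'$. We show that after shrinking, a stage behaves like a complete bipartite graph if it has a little help from the hub. The first part of the proof is a variant of the mixing lemma of Alon and Chung (1988).

**Lemma 5** *Let $\Pi$ be a $q$-sparse partition of $G^+$, and consider a stage from $U$ to $U'$ defined by $S\in\{E,H\}$. Give its arcs capacity $1/(N|S|)$, and give the hub arcs at $U\cup U'$ capacity $\eta/N$. Using only these arcs, we can simultaneously send $1/N^2$ from each node of $U$ to each node of $U'$ along directed walks in $G^+/\Pi$.*

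**Proof**

Number the classes $V_1,V_2,\dots$ as in Definition 2. Put $\xi_i=|V_i\cap U|/N$ and $\xi'_j=|V_j\cap U'|/N$. We consider only rows $i$ with $\xi_i>0$ and columns $j$ with $\xi'_j>0$.

The demand from $V_i$ to $V_j$ is $\xi_i\xi'_j$. Write the total capacity of the stage arcs from $V_i$ to $V_j$ as $\xi_i\xi'_j+\Delta_{ij}$. Every row and column of $\Delta$ sums to zero. Let $\Delta^+$ and $\Delta^-$ be its positive and negative parts.

*Step 1: bounding the surplus.* Let $B$ be the $U\times U'$ matrix with entries $\mathbf 1[\omega'-\omega\in S]/|S|-1/N$. The characters form an orthogonal basis of eigenvectors of $B$, so its operator norm is at most $\lambda$. Also

$$N\Delta_{ij}=\mathbf 1_{V_i\cap U}^{\top}\,B\,\mathbf 1_{V_j\cap U'}.$$

The Cauchy-Schwarz inequality within each set $V_j\cap U'$ gives

$$\sum_j\frac{\Delta_{ij}^2}{\xi'_j}\le\frac1N\big\|B^\top\mathbf 1_{V_i\cap U}\big\|^2\le\lambda^2\xi_i .$$

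In the same way, $\sum_i\Delta_{ij}^2/\xi_i\le\lambda^2\xi'_j$.

Take any set $I$ of rows and any set $J$ of columns. Write $\xi(I)$ and $\xi'(J)$ for the corresponding sums. If $\Delta_{ij}>0$, then $i=j$ or the two classes are adjacent. So among the pairs in $I\times J$ with $\Delta_{ij}>0$ and $i\ge j$, each $j$ occurs at most $q$ times. Summing over these pairs,

$$\sum\Delta_{ij}\le\Big(\sum\frac{\Delta_{ij}^2}{\xi'_j}\Big)^{1/2}\Big(\sum\xi'_j\Big)^{1/2}\le\lambda\sqrt{q\,\xi(I)\,\xi'(J)} .$$

The pairs with $i<j$ satisfy the same bound, with rows and columns exchanged. Hence

$$\sum_{i\in I,\ j\in J}\Delta^+_{ij}\le2\eta\sqrt{\xi(I)\,\xi'(J)}\le\eta\big(\xi(I)+\xi'(J)\big). \tag{9}$$

*Step 2: assigning the surplus.* Let each pair $(i,j)$ have supply $\Delta^+_{ij}$. It may ship to row $i$, which has capacity $\eta\xi_i$, or to column $j$, which has capacity $\eta\xi'_j$. By the max-flow min-cut theorem, (9) implies that all supplies can be shipped. Thus $\Delta^+_{ij}=\alpha_{ij}+\alpha'_{ij}$, where the parts are nonnegative and

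$$\sum_j\alpha_{ij}\le\eta\xi_i,\qquad \sum_i\alpha'_{ij}\le\eta\xi'_j. \tag{10}$$

*Step 3: routing.* First send $\xi_i\xi'_j-\Delta^-_{ij}$ directly from $V_i$ to $V_j$. This leaves capacity $\Delta^+_{ij}$ and demand $\Delta^-_{ij}$. Then, for each pair $(i,j)$,

- send $\alpha_{ij}$ along $V_i\to o$, and the same amount along $o\to V_i\to V_j$, using hub arcs at $V_i\cap U$;
- send $\alpha'_{ij}$ along $V_i\to V_j\to o$, and the same amount along $o\to V_j$, using hub arcs at $V_j\cap U'$.

Spread each amount evenly over the parallel arcs concerned. The stage arcs are exactly filled, and (10) shows that the hub capacities are respected.

Class $V_i$ sends $\sum_j\Delta^+_{ij}=\sum_j\Delta^-_{ij}$ to the hub. Class $V_j$ receives $\sum_i\Delta^+_{ij}=\sum_i\Delta^-_{ij}$ from it. We can therefore join these walks at the hub so that exactly $\Delta^-_{ij}$ travels from $V_i$ to $V_j$. □

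**Lemma 6** *In $G^+$ we have $LP_q\le(1+16T\eta)(k+\mu)L$.*

**Proof**

Take the uniform solution, and set $e=h=\eta/N$ on each of the $4TN$ hub arcs. The added flows are circulations, so the resulting point $Y$ lies in $EP$. They cost at most $16T\eta L$. It remains to show that $Y\in\mathrm{Hull}(\Pi)$ for each $q$-sparse $\Pi$.

Choose $\omega_1,\dots,\omega_T\in Z$ independently and uniformly. Write $u_m=u(m,\omega_m)$ and $v_m=v(m,\omega_m)$. Build a random integer vector as follows.

- Put one unit of $g$ on each arc $u_m\to v_m$.
- Put one unit of $e$ on $s\to v_1$, on $u_T\to t$, and on a walk from $u_m$ to $v_{m+1}$ for each $m<T$.
- Put one unit of $h$ on $s\to u_m$ for $m\le k$, on $v_m\to t$ for $m>T-k$, and on a walk from $v_m$ to $u_{m+k}$ for each $m\le T-k$.

Each walk lies in $G^+/\Pi$. It is drawn from the routing of Lemma 5 for its endpoints, with probability proportional to its weight. In $G^+/\Pi$, the vector $e-g$ is a flow of value one. The vector $h+g$ consists of $k$ walks from $s$ to $t$, one for each residue of $m$ modulo $k$. So the expectation $Y'$ lies in $\mathrm{Hull}(\Pi)$.

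The points $Y'$ and $Y$ have the same $g$, and they agree on the arcs at $s$ and $t$. The endpoints of each walk form a uniformly random pair, and each layer belongs to at most one stage of each kind. Lemma 5 therefore gives $Y'\le Y$.

Both points satisfy the summed equations. Hence the $e$ and $h$ parts of $Y-Y'$ are nonnegative circulations in $G^+/\Pi$, and so are nonnegative combinations of directed cycles. Adding a nonnegative integer multiple of a directed cycle to $e$ or to $h$ maps $\mathrm{Hull}(\Pi)$ into itself. By convexity, so does adding any nonnegative real multiple. Thus $Y\in\mathrm{Hull}(\Pi)$. □

We now need sets that are balanced and have small bias. The use of character sums to obtain small bias is standard; see Alon, Goldreich, Håstad and Peralta (1992). We use Weil's bound (Lidl and Niederreiter (1997), Theorem 5.38): if $Q$ is prime and $f\in\mathbb F_Q[y]$ has degree $D$ with $1\le D<Q$, then

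$$\Big|\sum_{y\in\mathbb F_Q}\exp\big(2\pi\mathrm i f(y)/Q\big)\Big|\le(D-1)\sqrt Q .$$

**Lemma 7** *Let $R\ge1$, let $Q>2R$ be prime, and let $Z=\mathbb F_Q^R$. Let $E$ and $H$ consist of the vectors $(x,x^2,\dots,x^R)$ with $x$ a nonzero square and a nonsquare respectively. These sets are disjoint and have bias at most $3R/\sqrt Q$. If $R\ge6T$, then $(E,H)$ is $T$-balanced.*

**Proof**

Disjointness is clear. On these vectors, a nontrivial character has the form $\exp(2\pi\mathrm if(x)/Q)$, where $f$ has degree between $1$ and $R$. Substitute $x=x_0y^2$, where $x_0$ is $1$ or a fixed nonsquare. As $y$ runs over the nonzero elements, each member of $E$ or $H$ occurs twice. By Weil's bound, the character sum has absolute value at most

$$\tfrac12\big((2R-1)\sqrt Q+1\big)\le R\sqrt Q.$$

Each set has $(Q-1)/2\ge Q/3$ elements, which gives the bias.

Any $R$ or fewer distinct vectors of $E\cup H$ are linearly independent, by the Vandermonde determinant. In a relation with at most $R$ terms, the signed multiplicity of each vector is therefore divisible by $Q$. Since $R<Q$, it is zero. This proves the last claim. □

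**Theorem 3** *Let $q\ge1$ be an integer and let $0<\epsilon<1/2$. The following hold with absolute implied constants.*

*(i) There is an admissible instance with at most $(q/\epsilon)^{O(1/\epsilon)}$ nodes and $OPT/LP_q\ge\Gamma-\epsilon$.*

*(ii) If $k=1$, there is an admissible instance with $O(q/\epsilon^2)$ nodes and*

$$\frac{OPT}{LP_q}\ge1+\frac{\delta}{3(1+\mu)}-\epsilon .$$

**Proof**

(i) Let $T=\lceil2/\epsilon\rceil$. If $T\le k$, then $\Gamma-\epsilon\le1$ and a single arc suffices. Otherwise use $G^+$ with the sets of Lemma 7, where $R=6T$ and $Q$ is a prime between $10^6qT^6$ and $2\cdot10^6qT^6$. There are $2TQ^{6T}+3$ nodes, which is within the stated bound.

Here $\eta=18T\sqrt{q/Q}$, so $24T\eta\le0.432/T\le1/(T+1)$. By Lemmas 3 and 6, and since $\Gamma\le3/2$,

$$\frac{OPT}{LP_q}\ge\frac{\Gamma-1/(T+1)}{1+16T\eta}\ge\Gamma-\frac1{T+1}-24T\eta\ge\Gamma-\epsilon .$$

(ii) Use $G^+$ with $T=2$, $R=1$, and a prime $Q=O(q/\epsilon^2)$ that is at least $128^2q/\epsilon^2$. There are $4Q+3$ nodes, and $\eta=3\sqrt{q/Q}\le3\epsilon/128$. By Lemmas 2 and 6,

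$$\frac{OPT}{LP_q}\ge\frac{1+\delta/(3+3\mu)}{1+32\eta}.$$

The numerator is at most $4/3$, so the denominator lowers it by at most $128\eta/3\le\epsilon$. □

With $k=1$, unrestricted costs and $r/C$ tending to zero, the two bounds tend to $3/2-\epsilon$ and $4/3-\epsilon$. For $q\ge1/\epsilon$, the first holds with $q=n^{\Omega(\epsilon)}$. The second holds with $q=\Omega(\epsilon^2n)$.

## 5 Conclusions and Further Research

We have determined the worst case gap of the extended formulation, and the order of its convergence in the number of nodes. Its limit $\Gamma$ is exactly the ratio that two shortest paths already guarantee against the relaxation. Neither the quasi integral reformulation nor the inequalities of $q$-sparse shrunken networks, for any fixed $q$, improve this limit. The largest gap occurs at $k=1$, where both problems are polynomially solvable, so it does not stem from NP-hardness.

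Three questions remain open. We have not found the best constant in the $1/\sqrt n$ term, or its true dependence on $k$ and $\delta$. We do not know whether the exponent $O(1/\epsilon)$ in Theorem 3(i) is necessary. Finally, the networks of Section 4 are far from planar, and it would be useful to know whether partitions into boundedly many classes bring the gap close to one on planar graphs.
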